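# An Inexact Cut Iteration and the Computational Price of Wasserstein Robustness in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many loss gradients are needed to solve a $p$-Wasserstein distributionally robust optimization problem with a general convex-concave loss. The answer depends on the accuracy $\epsilon$, the order $p$ and the number $n$ of decision variables, and it is uniform in the number and dimension of the data points. Put $m=\min\{n,\epsilon^{-2}\}$. For $p\ge2$, the complexity is $m^{1/4}\epsilon^{-2}$ for smooth losses and $m\epsilon^{-2}$ for Lipschitz losses. The robust problem can therefore be solved at the Monte Carlo rate of the non-robust one, with all inner computations counted, and the price of robustness is a factor $m^{1/4}$ or $m$. We also find the complexity for every $p<2$. The upper bounds come from a new multilevel iteration that does not require inexact gradients to converge as their tolerance decreases. The lower bounds hold for all randomized algorithms.

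## 1 Introduction

Wasserstein distributionally robust optimization (WDRO) seeks a decision that performs well under every distribution close to the data. Given points $\hat\xi_1,\dots,\hat\xi_N\in\Xi\subseteq\mathbb R^d$ with empirical distribution $\hat\mu_N$, the problem reads
$$
\min_{x\in\mathcal X}\ F(x):=\sup_{W_p(\mu,\hat\mu_N)\le\theta}\ \mathbb E_{\xi\sim\mu}[\ell(x,\xi)].\tag{1}
$$
Here $\mathcal X\subseteq\mathbb R^n$, the distribution $\mu$ is supported on $\Xi$, and $W_p$ is the Wasserstein distance of order $p$ for the Euclidean norm. The case $p=\infty$ is adversarial training. For structured losses, (1) has a finite convex reformulation [7, 14], and fast stochastic methods are known for generalized linear models [2, 27].

We study losses that are convex in $x$, concave in $\xi$, and available only through values and gradients. Liang, Xu, Toh and Zhu [12] proposed an inexact stochastic Halpern iteration for this class. They stated a bound of $O(\epsilon^{-3})$ gradient queries for reaching an $\epsilon$-residual of a min-max reformulation. That bound needs a co-coercive saddle operator, which a smooth convex-concave loss such as $\ell(x,\xi)=x\xi$ need not have. Their work raises two questions. How inexact may the inner computations be? And how many gradients does the problem require when $N$ is large?

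The non-robust problem takes $O(\epsilon^{-2})$ stochastic gradients in every dimension [15]. For (1), the usual approach samples a data point, computes a worst-case perturbation of it, and takes a gradient step [20]. Solving each inner problem to accuracy $\epsilon$ gives, for $p=\infty$, a total of $O(\epsilon^{-5/2})$ gradients for smooth losses and $O(\epsilon^{-4})$ for Lipschitz losses. The recent method of [5] is also built around a worst-case oracle.

Multilevel Monte Carlo [8, 18] can often remove such nested costs, and it has done so for other ambiguity sets [11, 25]. However, multilevel gradient methods [10, 17] need gradients computed at neighbouring tolerances to be close. This fails for (1): for $\max_{|\xi|\le1}x\xi$ at $x=0$, every slope in $[-1,1]$ is a valid answer at every tolerance. One could use function values alone, but optimization from noisy values generally requires order $n^2\epsilon^{-2}$ queries [19].

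| Method | Loss | Order | Gradient queries |
|---|---|---|---|
| [12], residual criterion | co-coercive saddle operator | $p\ge1$ | $O(\epsilon^{-3})$ |
| nested gradient method | smooth | $p=\infty$ | $O(\epsilon^{-5/2})$ |
| nested gradient method | Lipschitz | $p=\infty$ | $O(\epsilon^{-4})$ |
| this paper | smooth | $2\le p\le\infty$ | $\widetilde\Theta(m^{1/4}\epsilon^{-2})$ |
| this paper | Lipschitz | $2\le p\le\infty$ | $\widetilde\Theta(m\,\epsilon^{-2})$ |
| this paper | smooth | $1<p<2$ | $\widetilde\Theta(m^{1/4}\epsilon^{-2}+\epsilon^{-p/(p-1)})$ |
| this paper | Lipschitz | $1<p<2$ | $\widetilde\Theta(m^{3/2-1/p}\epsilon^{-1-2/p}+\epsilon^{-p/(p-1)})$ |

*Table 1. Complexity of (1), with $m=\min\{n,\epsilon^{-2}\}$. Except in the first row, the criterion is $F(x)-\min F\le\epsilon$.*

Our contribution is the dependence on $n$ in the last four rows of Table 1, from above and from below. The algorithm solves most inner problems only to tolerance $m^{-1/2}$, however small $\epsilon$ is. It rests on one observation. If two affine minorants of a convex function have different slopes, their maximum is a better minorant with a kink. In a continuous exponential weights method, a small multiple of this kink pays for the variance caused by the difference of the slopes. The remaining error depends only on the accuracy of the inner *values*.

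Continuous exponential weights and the use of curvature against variance are familiar from online and bandit optimization [4, 9], as is the Gaussian prior [23]. The randomization over levels follows [18]. To our knowledge, the multilevel estimator built from kinks is new. The lower bounds use the hard functions of [15, 16], with the flattening device of [26].

Section 2 fixes the model and recalls standard tools. Section 3 presents the iteration for a general average of convex functions. Section 4 applies it to WDRO and states the matching lower bounds, and Section 5 concludes. Technical lemmas and proofs are in the appendix.

## 2 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\mathbb E_i$ for the average over $i\in\{1,\dots,N\}$. The notation $\widetilde O,\widetilde\Theta$ hides constants and powers of $\log(1/\epsilon)$ that depend only on $p$.

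**Losses.** We normalize $\theta=1$. The set $\mathcal X$ is a compact convex subset of the unit ball, and $\Xi$ is closed and convex. A query at $(x,\xi)\in\mathcal X\times\Xi$ returns $\ell(x,\xi)$, a subgradient in $x$ and a supergradient in $\xi$. A convex-concave loss is *Lipschitz* if both vectors always have norm at most $1$. It is *smooth* if, in addition, $\nabla\ell$ is $1$-Lipschitz. We label the smooth class by $\omega=1/2$ and the Lipschitz class by $\omega=2$.

**Complexity.** Let $Q_{\omega,p}(n,\epsilon)$ be the least number of queries with which a randomized algorithm finds, on every instance of the class, a point $x\in\mathcal X$ with $F(x)-F^*\le\epsilon$ with probability at least $0.95$. Here $F^*=\min F$, and $N,d$ are arbitrary. The algorithm knows $\mathcal X$, $\Xi$ and the data, and only queries are counted. We put
$$
r=\min\{p,2\},\qquad q=\frac r{r-1},\qquad m_\epsilon=\min\{n,\epsilon^{-2}\},
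$$
$$
A_{1/2}(\epsilon)=m_\epsilon^{1/4}\epsilon^{-2},\qquad A_2(\epsilon)=m_\epsilon^{3/2-1/r}\epsilon^{-1-2/r}.
$$

**Log-concave distributions.** A distribution $\nu$ on $\mathcal X$ is *admissible* if its density is proportional to $\exp(-V(x)-n\|x\|^2/2)$ with $V$ convex. Densities are taken in the affine hull of $\mathcal X$. We write $\Lambda_\nu(h)=-\log\mathbb E_\nu e^{-h}$.

**Lemma 2.1.** *There is an absolute constant $K\ge1$ with the following property. Let $\nu$ be admissible with mean $c$, let $Y=\langle g,x-c\rangle$, and let $\sigma^2=\mathbb E_\nu Y^2$. Then:*

*(a) $\sigma^2\le\|g\|^2/n$ and $\Lambda_\nu(Y)\ge-\|g\|^2/(2n)$;*

*(b) $\mathbb E_\nu Y_+\ge\sigma/K$;*

*(c) if $\sigma>0$ and $h$ is a $b$-Lipschitz function of $Y/\sigma$ with $b\le1/2$, then $\Lambda_\nu(h)\ge\mathbb E_\nu h-Kb^2$.*

The variance bound is the Brascamp–Lieb inequality [3]. Applying it to the exponential tilts of $\nu$ and integrating twice gives the rest of (a). The variable $U=Y/\sigma$ is log-concave with mean zero and variance one, so $\mathbb P(|U|>t)\le e^{1-t}$ [14]. Its fourth moment is therefore bounded, and (b) follows from Hölder's inequality. For (c), the variable $Z=h-\mathbb E_\nu h$ satisfies $|Z|\le b(|U|+1)$, so $\mathbb Ee^{-Z}\le1+\mathbb E[Z^2e^{|Z|}]\le1+Kb^2$.

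**Inner solvers.** The following is the standard guarantee of the composite subgradient method [6] and of the accelerated proximal gradient method with feasible iterates [22].

**Lemma 2.2.** *Fix $x,i$, $\lambda\ge0$, $R\ge1$ and $\gamma\in(0,1]$. The function $\ell(x,\hat\xi_i+u)-\lambda\|u\|^p/p$ can be maximized over $\{u\in\Xi-\hat\xi_i:\|u\|\le R\}$ to accuracy $\gamma R$ with $O(\gamma^{-2})$ queries. For a smooth loss, $O(\sqrt{R/\gamma})$ queries suffice. For $p=\infty$ the penalty is omitted.*

## 3 An inexact multilevel cut iteration

In this section we minimize $f=\mathbb E_if_i$ over $\mathcal X$, where each $f_i$ is convex and $1$-Lipschitz. Let $f^*=\min f$. A *cut* of $f_i$ is an affine function $a$ with $a\le f_i$ on $\mathcal X$ and $\|\nabla a\|\le1$.

**Assumption 1.** *Given $i$, $c\in\mathcal X$ and a tolerance $\gamma\in(0,1]$, a deterministic procedure returns a cut $a$ of $f_i$ with $f_i(c)-a(c)\le\gamma\kappa_i(c)$, using $O(\kappa_i(c)\gamma^{-\omega})$ queries. The numbers $\kappa_i(c)\ge1$ need not be known. For some $B\ge1$ and $\lambda>0$ they satisfy*
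$$
\mathbb E_i\,\kappa_i(c)^r\le B\Big(1+\frac{f(c)-f^*}{\lambda}\Big),\qquad c\in\mathcal X.\tag{2}
$$

No relation is assumed between the slopes returned at different tolerances.

Fix $\delta\in(0,1/2]$. The tolerances are
$$
\gamma_0=\max\{n^{-1/2},\delta\},\qquad J=\lfloor\log_2(\gamma_0/\delta)\rfloor,\qquad\gamma_j=2^{-j}\gamma_0\quad(0\le j\le J).
$$
The step sizes are
$$
\eta_0=n\delta,\qquad\eta_j=\max\{\delta^{q-1}\gamma_j^{-q},\ \delta\gamma_j^{-r}\gamma_0^{r-2}\}\quad(j\ge1),\qquad\eta=\Big(\sum_{j=0}^J\eta_j^{-1}\Big)^{-1}.\tag{3}
$$

Let $\nu$ be admissible with mean $c$, and fix an index $i$. Let $a_j$ be the cut of $f_i$ at $c$ with tolerance $\gamma_j$. Whenever $a_j(c)<a_{j-1}(c)$, replace $a_j$ by $a_{j-1}$. Put $w_0=1$ and, for $j\ge1$,
$$
Y_j(x)=\langle\nabla a_j-\nabla a_{j-1},x-c\rangle,\qquad\sigma_j^2=\mathbb E_\nu Y_j^2,
$$
$$
s_j=\min\Big\{\sigma_j,\frac1{2K^2\eta_j}\Big\},\qquad\beta_j=2K^2\eta_js_j\in[0,1],\qquad w_j=(1-\beta_j)w_{j-1}.
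$$
The multilevel increments are the convex functions
$$
h_0=a_0,\qquad h_j=w_j(a_j-a_{j-1})+w_{j-1}\beta_j\frac{s_j}{\sigma_j}(Y_j)_+\quad(j\ge1),\tag{4}
$$
where the last term is zero if $\sigma_j=0$. Thus a fraction $\beta_j$ of the usual correction $a_j-a_{j-1}$ is replaced by a kink, and this fraction grows with the disagreement of the slopes. Computing $h_j$ requires only $a_0,\dots,a_j$.

Starting from $\nu_0\propto e^{-n\|x\|^2/2}$ on $\mathcal X$, the iteration is
$$
\left\{\begin{aligned}
&\text{let $x^k$ be the mean of $\nu_k$;}\\
&\text{draw $i$ uniformly and, independently, $j$ with probability $\eta/\eta_j$;}\\
&\text{form $h_j$ from $(\nu_k,i)$ and set }\nu_{k+1}\propto e^{-\eta_jh_j}\nu_k.
\end{aligned}\right.\tag{iCI}
$$
Every $\nu_k$ is admissible. Since $\eta_j\ge2^j\eta_0$, the coarsest level is drawn with probability at least $1/2$. The following theorem is proved in Appendix B.1.

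**Theorem 3.1.** *Suppose that Assumption 1 holds and that $\bar\delta:=54K^3B\delta\log(2/\delta)\le\lambda$. Run (iCI) for $T=\lceil n\log(2/\delta)/(\eta\delta)\rceil$ steps and put $\bar x=\frac1T\sum_{k<T}x^k$. Then*
$$
\mathbb Ef(\bar x)-f^*\le\bar\delta,
$$
*and the expected number of queries is $O\big(B\,A_\omega(\delta)\log^2(2/\delta)\big)$.*

The theorem also applies outside WDRO. For two-stage convex programs, where nested subgradient steps cost $O(\epsilon^{-4})$, it gives the following; see Appendix B.2.

**Corollary 3.1.** *Let $f_i(x)=\min_{y\in\mathcal Y}\ell_i(x,y)$. Suppose that $\mathcal Y$ is a compact convex subset of a unit ball of any dimension, and that each $\ell_i$ is jointly convex with subgradients of norm at most $1$. Then expected error $\epsilon$ is attained with an expected number $\widetilde O(m_\epsilon\epsilon^{-2})$ of evaluations of the $\ell_i$ and their subgradients.*

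## 4 Data-driven Wasserstein distributionally robust optimization

Replacing the destination of each data point by its conditional mean does not decrease the loss or increase the transport cost, by Jensen's inequality. Hence, as in [7, 12],
$$
F(x)=\max_{\|u\|_p\le1}\mathcal L(x,u),\qquad\mathcal L(x,u)=\mathbb E_i\,\ell(x,\hat\xi_i+u_i).\tag{5}
$$
Here and below $u_i\in\Xi-\hat\xi_i$ and $\|u\|_p=(\mathbb E_i\|u_i\|^p)^{1/p}$.

### 4.1 Upper bounds

For $p=\infty$, the objective (5) is already an average of convex functions. For $1<p<\infty$ and $\lambda>0$ we dualize the transport budget:
$$
f_{\lambda,i}(x)=\max_{u_i}\Big\{\ell(x,\hat\xi_i+u_i)+\frac\lambda p(1-\|u_i\|^p)\Big\},\qquad f_\lambda=\mathbb E_if_{\lambda,i},\qquad g(\lambda)=\min_{\mathcal X}f_\lambda.
$$
Each $f_{\lambda,i}$ is convex and $1$-Lipschitz, and $F\le f_\lambda$. Individual data points may move very far, which is why Assumption 1 asks only for a moment bound.

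**Proposition 4.1.** *Let $1<p<\infty$. The function $g$ extends to a convex function from $[0,\infty)$ to $(-\infty,\infty]$ with minimum $F^*$ at some $\lambda^*\in[0,1]$. There is a constant $B_p\ge1$ such that, for every positive $\lambda\ge\lambda^*/4$:*

*(a) $g(\lambda)-F^*\le B_p|\lambda-\lambda^*|$;*

*(b) the functions $f_{\lambda,i}$ satisfy Assumption 1 with $B=B_p$ and this $\lambda$.*

Combining (iCI) with a one-dimensional search over $\lambda$ gives the upper bound. The proofs are in Appendices B.3 and B.4.

**Theorem 4.1.** *For $p\in(1,\infty]$, $\omega\in\{1/2,2\}$, $n\ge1$ and $\epsilon\in(0,1/2]$,*
$$
Q_{\omega,p}(n,\epsilon)=\widetilde O\big(A_\omega(\epsilon)+\epsilon^{-q}\big).
$$

### 4.2 Lower bounds

The next theorem, proved in Appendix B.5, shows that both terms are necessary. In the hard instances, data points carry signs that determine the optimal decision, and reading a sign requires solving an inner problem.

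**Theorem 4.2.** *There are constants $c_p,\epsilon_p>0$ such that, for $p\in(1,\infty]$, $\omega\in\{1/2,2\}$, $n\ge1$ and $\epsilon\le\epsilon_p$,*
$$
Q_{\omega,p}(n,\epsilon)\ge c_p\big(A_\omega(\epsilon)+\epsilon^{-q}\big).
$$
*For $p=1$ and sufficiently small $\epsilon$, no bound independent of $N$ exists.*

Together, the two theorems give the last four rows of Table 1. In particular:

**Corollary 4.1.** *For fixed $n$, problem (1) can be solved with $\widetilde O(\epsilon^{-2})$ queries if and only if $p\ge2$. For such $p$ and $n\le\epsilon^{-2}$, the complexity is $\widetilde\Theta(n^{1/4}\epsilon^{-2})$ for smooth losses and $\widetilde\Theta(n\epsilon^{-2})$ for Lipschitz losses.*

## 5 Conclusions

We have determined the gradient complexity of convex-concave WDRO, up to logarithms, for every Wasserstein order and every decision dimension. Inexact inner solutions need not have stable gradients, because disagreement between cuts can itself be used to make progress.

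These are query bounds. The iteration uses the mean and covariance of explicit log-concave densities. They cost no queries and can be approximated by sampling [14], but we have treated them as exact and have not studied arithmetic cost or numerical performance. Our lower bounds use widely separated data in high dimension. The complexity for a prescribed small $N$ or $d$, or for a support set of bounded diameter, is not settled here.

## Appendix A. Technical lemmas and proofs

The first lemma is the key estimate for (iCI). Its error term does not involve the slopes of the cuts.

**Lemma A.1.** *For every admissible $\nu$ with mean $c$ and every $i$, the functions (4) satisfy $\sum_{j=0}^Jh_j\le f_i$ on $\mathcal X$, and*
$$
\sum_{j=0}^J\frac1{\eta_j}\Lambda_\nu(\eta_jh_j)\ \ge\ f_i(c)-16K^3(J+1)\,\delta\,\kappa_i(c)^r.\tag{6}
$$

*Proof.* Since $w_{j-1}-w_j=w_{j-1}\beta_j$, summation by parts gives
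$$
\sum_{j=0}^Jh_j=w_Ja_J+\sum_{j=1}^Jw_{j-1}\beta_j\Big(a_{j-1}+\frac{s_j}{\sigma_j}(Y_j)_+\Big).\tag{7}
$$
The weights $w_J$ and $w_{j-1}\beta_j$ are nonnegative and sum to one. Since $a_j(c)\ge a_{j-1}(c)$, we have $Y_j\le a_j-a_{j-1}$. Each bracket in (7) is therefore at most $\max\{a_{j-1},a_j\}\le f_i$. This proves the first claim.

Write $\kappa=\kappa_i(c)$ and $e_j=f_i(c)-a_j(c)\in[0,\gamma_j\kappa]$. By (7) and Lemma 2.1(b),
$$
\sum_{j=0}^J\mathbb E_\nu h_j\ge f_i(c)-e_J-\sum_{j=1}^Jw_{j-1}\beta_j\Big(e_{j-1}-\frac{s_j}K\Big).
$$
Lemma 2.1(a) gives $\eta_0^{-1}\Lambda_\nu(\eta_0h_0)\ge\mathbb E_\nu h_0-\delta/2$.

Let $j\ge1$ and $\sigma_j>0$. As a function of $Y_j/\sigma_j$, the increment $h_j$ has Lipschitz constant
$$
w_{j-1}\big((1-\beta_j)\sigma_j+\beta_js_j\big)=w_{j-1}s_j,
$$
because either $s_j=\sigma_j$ or $\beta_j=1$. Since $\eta_js_j\le1/2$, Lemma 2.1(c) yields
$$
\frac1{\eta_j}\Lambda_\nu(\eta_jh_j)\ge\mathbb E_\nu h_j-K\eta_jw_{j-1}^2s_j^2\ge\mathbb E_\nu h_j-w_{j-1}\beta_j\frac{s_j}{2K}.
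$$
This also holds when $\sigma_j=0$, since $h_j$ is then constant on $\mathcal X$. Hence the left side of (6) is at least
$$
f_i(c)-e_J-\frac\delta2-\sum_{j=1}^Jw_{j-1}\beta_j\Big(e_{j-1}-\frac{s_j}{2K}\Big).
$$

The $j$th summand is positive only if $s_j<2Ke_{j-1}$. Also $s_j\le\sigma_j\le2\gamma_0$ by Lemma 2.1(a). For a positive summand, therefore,
$$
\beta_j\le4K^3\min\{\eta_je_{j-1},\ \eta_j\gamma_0,\ 1\}\le4K^3(\eta_je_{j-1})^{r-1}\min\{\eta_j\gamma_0,1\}^{2-r}.
$$
Using $e_{j-1}\le2\gamma_j\kappa$, the summand is at most
$$
16K^3\kappa^r\,\gamma_j^r\min\{\eta_j\gamma_0^{2-r},\ \eta_j^{r-1}\}\le16K^3\kappa^r\delta.
$$
The last step holds because, by (3), one entry of the minimum equals $\delta\gamma_j^{-r}$. Finally, $\gamma_J<2\delta$ gives $e_J+\delta/2\le3\delta\kappa$. ∎

The search over $\lambda$ needs estimates of objective values. Fix $x^\circ\in\mathcal X$ and put $\ell^\circ=\mathbb E_i\ell(x^\circ,\hat\xi_i)$.

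**Lemma A.2.** *Let $1<p<\infty$ and $\lambda\in(0,1]$. Suppose that the $f_{\lambda,i}$ satisfy Assumption 1 with $\kappa_i(c)=1+\|u_i(c)\|$, where $u_i(c)$ is the maximizer defining $f_{\lambda,i}(c)$. If $f_\lambda(c)-g(\lambda)\le\lambda$, then $f_\lambda(c)-\ell^\circ$ can be estimated with mean absolute error $O(B\delta\log(2/\delta))$ and expected cost $O(B\delta^{-q}\log(2/\delta))$.*

*Proof.* By (2), $\mathbb E_i\kappa_i(c)^r\le2B$. Put $v_{i,-1}=\ell(x^\circ,\hat\xi_i)$. For $0\le j\le\lceil\log_2(1/\delta)\rceil$, let $v_{i,j}$ be the value at $c$ of the cut with tolerance $2^{-j}$. We have $0\le f_{\lambda,i}(c)-\ell(c,\hat\xi_i)\le\kappa_i(c)$, and $\mathcal X$ has diameter at most $2$. Hence
$$
|v_{i,j}-v_{i,j-1}|\le3\cdot2^{-j}\kappa_i(c),\qquad j\ge0.
$$
Estimate the mean of this difference from $N_j=\lceil(2^{-j}/\delta)^q\rceil$ independent indices, and add the estimates over $j$.

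Independent centered variables satisfy $\mathbb E|\sum X_k|^r\le2\sum\mathbb E|X_k|^r$ [24]. The error at level $j$ is therefore $O(B2^{-j}N_j^{-1/q})=O(B\delta)$. The bias of the last level is at most $2B\delta$. The expected cost is $O(B\sum_jN_j4^j)$, which has the stated order because $q\ge2$. ∎

In (1), all data points share one loss. The next lemma allows us to assign a separate loss to each of them.

**Lemma A.3.** *Let $U\ni0$ be compact and convex. Let $\mathcal G$ be a finite family of functions on $\mathcal X\times U$ such that $2\psi$ belongs to the class $\omega$ for each $\psi\in\mathcal G$. For every $N$ and $\iota>0$ there are a set $\Xi$ and $N$ data points with the following property. Each choice of $\ell_1,\dots,\ell_N\in\mathcal G$ determines a loss $\ell$ of the class $\omega$ such that:*

*(a) a query to $\ell$ can be answered by one query each to at most two of the $\ell_i$;*

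*(b) up to an additive constant, $F(x)$ is uniformly within $\iota$ of $\max\{\mathbb E_i\ell_i(x,u_i):u_i\in U,\ \|u\|_p\le1\}$.*

*Proof.* Choose a smooth $\pi\ge0$, supported in $(-1,1)$ and equal to $1$ on $[-1/4,1/4]$, whose integer translates sum to one. For large $S$, put $\Xi=[S,NS]\times U$, $\hat\xi_i=(iS,0)$, and
$$
\ell(x,(s,u))=\sum_{i=1}^N\pi(s/S-i)\,\ell_i(x,u)-S^{-1/2}\|u\|^2-C'S^{-3/2}s^2.
$$
This function is convex in $x$. Along a line with direction $(a,v)$ in $\Xi$, the distributional second derivative of the sum is at most
$$
C\big(a^2/S^2+|a|\,\|v\|/S\big),
$$
where $C$ does not depend on $S$. Here we used $\pi\ge0$ and the concavity of the $\ell_i$. Thus $\ell$ is concave in $(s,u)$ for $C'=C+C^2$.

The product rule gives valid supergradients. Indeed, replacing each $\ell_i(x,\cdot)$ by its supporting affine majorant produces a smooth function that touches the concave function $\ell(x,\cdot)$ from above. At most two terms of the sum are involved, which proves (a). The gradient bounds, and the smoothness constant when $\omega=1/2$, are at most $1/2+O(S^{-1/2})$.

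In (5), no point moves farther than $N$. Once $S\ge4N$, point $i$ remains in the region where its weight $\pi$ equals one. The quadratic terms then contribute a constant plus $O(S^{-1/2})$. This proves (b) for large $S$. ∎

Finally, we construct losses that hide a sign. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. Put $C_\chi=\max|\chi''|\ge1$. For an integer $M\ge1$, let $z_0=1/(2\sqrt M)$ and $0<\varsigma\le z_0/(32M)$. For $k\le2M$ define
$$
\begin{aligned}
\omega=\tfrac12:&\quad P_k(z)=\tfrac18\sum_{j=1}^k\big(|z_j-z_{j-1}|-2\varsigma\big)_+^2,&&\alpha=(16M)^{-2};\\
\omega=2:&\quad P_k(z)=\max_{1\le j\le k}(-z_j-3j\varsigma),&&\alpha=M^{-1/2}.
\end{aligned}
$$
Given distinct indices $I_1,\dots,I_{2M}\in\{1,\dots,d\}$ and $u\in\mathbb R^d$, let $z_j$ be coordinate $I_j$ of $u$, and put $\bar z=M^{-1/2}\sum_{j>M}z_j$. For $|t|\le\alpha/C_\chi$ and $\|u\|\le1$, set
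$$
\phi_b(t,u)=-P_{2M}(z)-\tfrac\alpha2\|u\|^2+bt\,\chi(\bar z),\qquad b=\pm1.
$$
For $\omega=2$ we also use
$$
\phi_0(t,u)=-\max\{P_{2M}(z),-9M\varsigma\}-\tfrac\alpha2\|u\|^2.
$$
At a tie in a maximum, the oracle differentiates the first active term.

**Lemma A.4.** *There is an absolute constant $c_0>0$ such that:*

*(a) each $2c_0\phi_b$ is convex-concave and belongs to the class $\omega$;*

*(b) $\max_u\phi_{\pm1}(t,u)=\mathrm{const}\pm t$, with the same constant for both signs, and $0\le\phi_0(t,0)\le\max_u\phi_0(t,u)\le9M\varsigma$;*

*(c) if $k\le M$ and $|z_j|<\varsigma$ for all $j\ge k$, then each $\phi_b$ coincides near $(t,u)$ with $-P_k(z)-\frac\alpha2\|u\|^2$.*

*Proof.* The functions are affine in $t$, and $P_{2M}$ is convex. The Hessian of $t\chi(\bar z)$ in $u$ has norm at most $\alpha$, which gives concavity. The required derivative bounds are absolute constants. This proves (a).

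Let $z^*$ minimize $P_{2M}(z)+\frac\alpha2\|z\|^2$. We claim that $\|z^*\|<1$ and $z_j^*\ge5z_0/8$ for all $j$.

For $\omega=1/2$, comparison with $(z_0,\dots,z_0)$ bounds the minimum by $\alpha Mz_0^2$. Hence $\|z^*\|^2\le1/2$. By the Cauchy–Schwarz inequality,
$$
\sum_j|z^*_j-z^*_{j-1}|\le4Mz_0\sqrt\alpha+4M\varsigma\le3z_0/8,
$$
where $z_0^*=z_0$. For $\omega=2$, the minimizer is $z_j^*=z_0+3\varsigma(M+\frac12-j)$, because all terms of the maximum are active there and $\alpha z^*$ is a probability vector. The claim follows in both cases.

Consequently $\bar z\ge5/16$ at $z^*$, so $\chi(\bar z)=1$ nearby. The vector $u$ with these coordinates and zeros elsewhere is thus a local, and hence global, maximizer of $\phi_{\pm1}(t,\cdot)$. The bounds on $\phi_0$ are immediate. This proves (b).

In (c), we have $|\bar z|\le\sqrt M\varsigma<1/8$. For $\omega=1/2$, the terms with $j>k$ vanish locally. For $\omega=2$, the $k$th term exceeds $-(3k+1)\varsigma$, while all later terms and the constant $-9M\varsigma$ are smaller than this. ∎

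## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 3.1

Let $H_k$ be the function $\eta_jh_j$ used at step $k$. Let $x^*$ minimize $f$, and let $\nu^*$ be uniform on $(1-\delta)x^*+\delta\mathcal X$. On this set $f\le f^*+2\delta$, and
$$
\mathrm{KL}(\nu^*\|\nu_0)\le n\log(1/\delta)+n/2\le n\log(2/\delta)\le\eta T\delta.
$$
Telescoping the normalizing constants and applying Jensen's inequality gives
$$
\sum_{k<T}\Lambda_{\nu_k}(H_k)=-\log\mathbb E_{\nu_0}e^{-\sum_{k<T}H_k}\le\sum_{k<T}\mathbb E_{\nu^*}H_k+\eta T\delta.\tag{8}
$$

Condition on $\nu_k$. By the first claim of Lemma A.1, the expectation of $H_k(x)$ is at most $\eta f(x)$ for every $x$. By (6), the expectation of $\Lambda_{\nu_k}(H_k)$ is at least
$$
\eta\big(f(x^k)-16K^3(J+1)\delta\,\mathbb E_i\kappa_i(x^k)^r\big).
$$
Put $\Delta=\frac1T\sum_{k<T}\mathbb Ef(x^k)-f^*\in[0,2]$. Taking expectations in (8), and using (2) and $J+1\le\frac32\log(2/\delta)$, we obtain
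$$
\Delta\le3\delta+16K^3(J+1)B\delta\Big(1+\frac\Delta\lambda\Big)\le\frac{\bar\delta}2\Big(1+\frac\Delta\lambda\Big).
$$
Since $\bar\delta\le\lambda$, this gives $\Delta\le\bar\delta$. The error bound follows by convexity.

By (2), the average over $k$ of $\mathbb E\,\mathbb E_i\kappa_i(x^k)$ is now at most $2B$. A step at level $j$ costs $O(\kappa_i(x^k)\gamma_j^{-\omega})$, and the level is independent of $(i,x^k)$. Also $\eta T\le2n\log(2/\delta)/\delta$. The expected cost is therefore
$$
O\Big(B\log(2/\delta)\sum_{j=0}^JC_j\Big),\qquad C_j=\frac{n\gamma_j^{-\omega}}{\delta\eta_j}.
$$

It remains to show that $C_j\le A_\omega(\delta)$. Since $\gamma_0=m_\delta^{-1/2}\ge\delta$, we have $C_0=\gamma_0^{-\omega}\delta^{-2}\le A_\omega(\delta)$. If $J\ge1$, then $n=\gamma_0^{-2}$, and for $j\ge1$
$$
C_j=\gamma_0^{-2}\min\{\gamma_j^{q-\omega}\delta^{-q},\ \gamma_j^{r-\omega}\gamma_0^{2-r}\delta^{-2}\}.
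$$
For $\omega=1/2$, the second entry gives $C_j\le C_0$. For $\omega=2$, the first entry is nondecreasing in $\gamma_j$ and the second is nonincreasing. They agree at $\gamma_j=\delta^{1/r}\gamma_0^{1/q}$. Hence
$$
C_j\le\gamma_0^{-1-2/q}\delta^{-1-2/r}=A_2(\delta).\qquad∎
$$

### B.2 Proof of Corollary 3.1

Run $k$ projected subgradient steps on $\ell_i(c,\cdot)$. Let $L(x,y)$ be the average of the joint linearizations of $\ell_i$ at the queried points. Then $a(x)=\min_{y\in\mathcal Y}L(x,y)$ is a cut of $f_i$. The usual regret bound for projected subgradient steps gives $a(c)\ge f_i(c)-2/\sqrt k$.

Thus Assumption 1 holds with $\kappa_i=B=\lambda=1$ and $r=\omega=2$. Apply Theorem 3.1 with $\delta$ a small multiple of $\epsilon/\log(2/\epsilon)$. ∎

### B.3 Proof of Proposition 4.1

**The multiplier.** Put $\mathcal L_\lambda(x,u)=\mathcal L(x,u)+\frac\lambda p(1-\|u\|_p^p)$ and
$$
V(t)=\max_{\|u\|_p\le t}\ \min_{x\in\mathcal X}\mathcal L(x,u),\qquad t\ge0.
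$$
The function $V$ is concave and nondecreasing, and $V(t)\le V(0)+t$. By the minimax theorem, $V(1)=F^*$ and
$$
g(\lambda)=\max_u\min_x\mathcal L_\lambda(x,u)=\sup_{t\ge0}\Big\{V(t)+\frac\lambda p(1-t^p)\Big\}.
$$
The last expression defines a convex function on $[0,\infty)$ that is at least $F^*$. Let $\lambda^*\in[0,1]$ be a supergradient of $V$ at $1$. Since $t-1\le(t^p-1)/p$, we get $g(\lambda^*)=F^*$.

Let $\lambda\ge\lambda^*/4$ be positive. Let $u^\lambda$ maximize $\min_x\mathcal L_\lambda(x,\cdot)$, and put $t_\lambda=\|u^\lambda\|_p$. Then $t_\lambda$ attains the supremum above. If $t_\lambda>1$, then $\lambda t_\lambda^{p-1}$ is a supergradient of $V$ at $t_\lambda$ and is at most $\lambda^*$. In all cases,
$$
t_\lambda\le\bar t:=4^{1/(p-1)}.
$$
Therefore $g(\lambda)-g(\lambda^*)\le(\lambda-\lambda^*)(1-t_\lambda^p)/p\le\bar t^{\,p}|\lambda-\lambda^*|$, which proves (a).

**The moment bound.** Let $u(c)$ be the unique maximizer of $\mathcal L_\lambda(c,\cdot)$. Put $t=\|u(c)\|_p$ and $\kappa_i(c)=1+\|u_i(c)\|$. We have $\mathcal L_\lambda(c,u^\lambda)\ge g(\lambda)$. Evaluating at the midpoint of $u(c)$ and $u^\lambda$, and using the concavity of $\mathcal L$, gives
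$$
f_\lambda(c)\ge\frac{f_\lambda(c)+g(\lambda)}2+\frac\lambda p\Big[\frac{t^p}2-\Big(\frac{t+\bar t}2\Big)^p\Big].
$$
Since $2^{-p}<1/2$, the bracket is at least $c't^p-C''$ for positive constants depending only on $p$. As $\kappa_i^r\le\kappa_i^p$, this proves (2).

**The cuts.** Fix $i,c,\gamma$, and write $\kappa=\kappa_i(c)$. Let $\varphi(u_i)$ be the function maximized in the definition of $f_{\lambda,i}(c)$. Let $\varphi_R$ be its maximum subject to $\|u_i\|\le R$, which is concave and nondecreasing in $R$.

For $R=1,2,4,\dots$, use Lemma 2.2 to find a feasible point with value $v_R\in[\varphi_R-\gamma R/8,\varphi_R]$. Stop at the first $R$ with $v_{2R}\le v_R+\gamma R/8$. This test succeeds once $R\ge\|u_i(c)\|$, so it stops with $R\le2\kappa$. The total cost is $O(\kappa\gamma^{-\omega})$.

At termination, $\varphi_{2R}-\varphi_R\le3\gamma R/8$. By concavity, $f_{\lambda,i}(c)-\varphi_{2R}\le3\gamma\kappa/8$. Hence
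$$
f_{\lambda,i}(c)-v_{2R}\le3\gamma\kappa/8+\gamma R/4\le\gamma\kappa.
$$
Let $g_x$ be the subgradient in $x$ returned at the last point found. Then $a(x)=v_{2R}+\langle g_x,x-c\rangle$ is the required cut. This proves (b). ∎

### B.4 Proof of Theorem 4.1

Let $p=\infty$. Lemma 2.2 with $R=1$, followed by linearization in $x$, gives Assumption 1 for $f=F$ with $\kappa_i=B=\lambda=1$. Choose $\delta$ as a small multiple of $\epsilon/\log(2/\epsilon)$, so that $\bar\delta\le\epsilon/50$. Stop the run if it exceeds $50$ times its expected cost bound. Markov's inequality gives success probability at least $0.96$.

Now let $p<\infty$ and $\zeta=\epsilon/(9+B_p)$. We use a three-point search as in [1]. It maintains an interval that contains $\lambda^*$ and has length greater than $\zeta$, starting from $[0,1]$. The quartile points $\lambda_1<\lambda_2<\lambda_3$ of this interval are all at least $\max\{\lambda^*,\zeta\}/4$.

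At each $\lambda_k$, run (iCI) to obtain $\bar x_k$, and apply Lemma A.2 at $\bar x_k$ to obtain an estimate $\hat g_k$. Call this evaluation successful if
$$
f_{\lambda_k}(\bar x_k)\le g(\lambda_k)+\zeta/4,\qquad|\hat g_k+\ell^\circ-g(\lambda_k)|\le\zeta.
$$
Then apply the first of the following rules whose condition holds.

1. If the interval has length at most $2\zeta$, return $\bar x_2$.
2. If $\hat g_1>\hat g_2+2\zeta$, move the left endpoint to $\lambda_1$.
3. If $\hat g_3>\hat g_2+2\zeta$, move the right endpoint to $\lambda_3$.
4. Otherwise, return $\bar x_2$.

There are $O(\log(2/\zeta))$ evaluations. Suppose that all are successful. By convexity of $g$, rules 2 and 3 retain $\lambda^*$. Under rule 1, Proposition 4.1(a) gives $g(\lambda_2)\le F^*+B_p\zeta$. Under rule 4, both $g(\lambda_1)$ and $g(\lambda_3)$ are at most $g(\lambda_2)+4\zeta$. Extending the two secants through $\lambda_2$ then shows that $g\ge g(\lambda_2)-8\zeta$ on the whole interval. In either case,
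$$
F(\bar x_2)\le f_{\lambda_2}(\bar x_2)\le F^*+\epsilon.
$$

Take $\delta=\zeta/(C\log^2(2/\zeta))$, with $C$ large depending on $p$. Then $\bar\delta\le\zeta/4\le\lambda_k$. Given that all earlier evaluations were successful, Theorem 3.1, Lemma A.2 and Markov's inequality bound the probability that the next one fails by $O(B_p\delta\log(2/\delta)/\zeta)$. For large $C$, the total failure probability is at most $0.02$.

Up to the first failure of either inequality, the expected cost is $\widetilde O(A_\omega(\epsilon)+\epsilon^{-q})$. Stopping at $50$ times this bound adds failure probability at most $0.02$. ∎

### B.5 Proof of Theorem 4.2

By Lemma A.3, we may prescribe a loss $\ell_i$ for each data point. An algorithm with $Q$ queries to $\ell$ makes at most $2Q$ queries to the $\ell_i$.

**The instance for $A_\omega$.** Take positive integers $m\le n$, $N_0$ and $H$, with $H=1$ unless $\omega=2$ and $p<2$. Put
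$$
N=mN_0H,\qquad R=H^{1/p},\qquad M=\lceil(R\sqrt m)^\omega\rceil,\qquad\rho=R\alpha/C_\chi.
$$
Then $c/\sqrt m\le\rho\le1/\sqrt m$ for an absolute $c>0$. Let $\mathcal X=[-\rho,\rho]^m\times\{0\}$.

Divide the data points into groups of size $H$, and assign $N_0$ groups to each of the $m$ coordinates. Write $k(i)$ for the coordinate assigned to point $i$. Independently in each group, choose one member uniformly and give it a uniform sign $b_i=\pm1$. The other members have $b_i=0$. Give each point an independent uniformly random index list $I$, and put
$$
\ell_i(x,u)=c_0R\,\phi_{b_i}\big(x_{k(i)}/R,\ u/R\big),\qquad\|u\|\le R.
$$
This scaling preserves the gradient bounds, and $R=1$ in the smooth case.

All signed points can reach their maximizers simultaneously, because they form a fraction $1/H$ of the data and move at most $R$. Let $Z_k$ be the sum of the $N_0$ signs assigned to coordinate $k$. By Lemma A.4(b),
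$$
F(x)=\mathrm{const}+\frac{c_0}N\sum_{k=1}^mZ_kx_k,
$$
up to a uniform error that is arbitrarily small when $\varsigma$ and $\iota$ are small. Up to twice that error,
$$
F(x)-F^*=\frac{c_0\rho}{H\sqrt{N_0}}\,D,\qquad D=\frac1{m\sqrt{N_0}}\sum_{k=1}^m\Big(|Z_k|+Z_k\frac{x_k}\rho\Big).\tag{9}
$$

**Reading a sign takes more than $M$ queries.** Consider the following modified oracle. At the $k$th query to $\ell_i$, for $k\le M$, it reveals $I_k$ and answers according to the truncated function in Lemma A.4(c). At query $M+1$ it *opens* point $i$: it reveals $b_i$ and the whole list $I$, and answers truthfully from then on.

By Lemma A.4(c), the two oracles agree unless some query $u/R$ has an entry of modulus at least $\varsigma$ at an index of the list not yet revealed. A query has at most $\varsigma^{-2}$ such entries. Under the modified oracle, each unrevealed index is conditionally uniform on at least $d-M$ possibilities. The probability of any disagreement is therefore at most
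$$
\frac{4QM}{\varsigma^2(d-M)},
$$
which is below $0.01$ for large $d$.

**Few signs are not enough.** We now use the modified oracle and suppose that $Q\le NM/400$. Then at most $N/200$ points are opened.

We claim that the signed member of a group is opened with probability at most $2/H$ times the expected number of opened members of that group. This is clear for $H=1$. Otherwise, fix all randomness except the position of that member. Until it is opened, the run coincides with the run in which the group has no signed member. Suppose that the latter run opens $a$ members of the group. Then the signed member is found with probability $a/H$. The expected number opened is at least $\sum_{j=1}^a(1-(j-1)/H)\ge a/2$, which proves the claim.

Let $n_k$ be the number of opened signs of coordinate $k$. Summing the claim over groups gives
$$
\sum_k\mathbb En_k\le mN_0/100.
$$
Each sign is conditionally uniform when it is opened, so the sum of the opened signs of coordinate $k$ has second moment $\mathbb En_k$. The unopened signs have conditional mean zero given the transcript. The output $x$ therefore satisfies
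$$
\mathbb E[Z_kx_k/\rho]\ge-\sqrt{\mathbb En_k}.
$$
Khinchin's inequality gives $\mathbb E|Z_k|\ge\sqrt{N_0/2}$ [21]. Hence $\mathbb ED\ge2^{-1/2}-0.1>0.6$. Also $\mathbb ED^2\le4$, so the Cauchy–Schwarz inequality gives $\mathbb P(D>0.1)\ge1/16$.

Return to the true oracle. By (9), the error exceeds $c_1/(H\sqrt{mN_0})$ with probability greater than $0.05$, for an absolute $c_1>0$. This holds on average over the instances, and hence for one of them.

For $\epsilon\le c_1$, put $m=\min\{n,\lfloor c_1^2\epsilon^{-2}\rfloor\}$. We make two choices of the remaining parameters.

- With $H=1$ and $N_0=\lfloor c_1^2/(m\epsilon^2)\rfloor$, we get $NM=\Omega(m^{\omega/2}\epsilon^{-2})$. This has the order of $A_\omega(\epsilon)$ if $\omega=1/2$ or $p\ge2$.
- If $\omega=2$ and $p<2$, take $N_0=1$ and $H=\lfloor c_1/(\epsilon\sqrt m)\rfloor$. Then $NM\ge m^2H^{1+2/p}=\Omega(A_2(\epsilon))$.

**The term $\epsilon^{-q}$.** For $p\ge2$ this term is at most $A_\omega(\epsilon)$. Let $1\le p<2$, with $q=\infty$ if $p=1$. Take $N\ge8$, $\tau=N^{-1/q}$, $\mathcal X=[0,1]$ and $U=[0,N^{1/p}]$. Consider
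$$
\ell_i(x,u)=\frac{\tau x}8\Big(\frac12-e^{-u}\Big)+b_iu,
$$
where either all $b_i$ vanish, or one uniformly chosen $b_i$ equals $1$ and the others vanish. After multiplication by an absolute constant, these losses satisfy the hypothesis of Lemma A.3 for both classes. We suppress this constant and the arbitrarily small error $\iota$.

If all $b_i$ vanish, then $F(0)=0$ and $F(x)\ge\frac{\tau x}8(\frac12-e^{-1})\ge\tau x/64$. Every $x\ge1/2$ then has error at least $\tau/128$.

If some $b_i=1$, spending the whole budget on that point gives $F(x)\ge\tau-\tau x/16$. To bound $F(1)$, use $1-e^{-u}\le1$ for that point and $1-e^{-u}\le u$ for the others. Hölder's inequality and $q\ge2$ give
$$
F(1)\le-\frac\tau{16}+\frac\tau{8N}+\tau\sqrt{1+\frac1{64}}\le\tau\Big(1-\frac5{128}\Big).
$$
Every $x\le1/2$ then has error at least $\tau/128$.

An algorithm with smaller error must therefore distinguish the two cases. The laws of its outputs in the two cases differ by at most $2Q/N$ in total variation, so $Q\ge0.45N$. For $p>1$, we may take $N$ of order $\epsilon^{-q}$. For $p=1$, we have $\tau=1$ and $N$ is arbitrary. ∎
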